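# Hidden Convexity of Euclidean Repulsion and the Complexity of Locating a Semi-Obnoxious Facility with Few Attracting or Few Repulsive Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconstrained Weber problem with attraction and repulsion in $\mathbb R^n$, where the data are rational, the dimension is part of the input, and all facilities use the same $l_p$ distance. For the Euclidean distance we compute a global solution with additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$, provided that the attracting facilities span an affine space of fixed dimension. The repulsive facilities may be arbitrary in number, position and weight. In contrast, the Euclidean problem is NP-hard with a single repulsive facility. This leads to a classification for $p=\infty$ and all rational $p\ge1$. Unless P = NP, the problem is polynomial for every fixed number of attracting facilities exactly when $p\in\{1,2\}$, and for every fixed number of repulsive facilities exactly when $p\in\{1,\infty\}$. For all remaining $p$ it is NP-hard with a fixed total number of facilities.

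## 1 Introduction

The classical problem of Fermat and Weber asks for a point with the least weighted sum of distances to some given sites. Facilities such as airports or waste plants should be close to some sites and far from others. The usual model gives the latter negative weights. The objective then becomes a difference of convex functions, and local solutions need not be global.

Wagner (2014) [24] treats this model in $\mathbb R^n$ for polyhedral gauges by the duality theory of Toland (1978) [23] and Singer (1979) [21]. She obtains a primal algorithm, which enumerates a grid generated by the attracting facilities, and a dual algorithm, which enumerates a grid generated by the repulsive ones. Her experiments suggest working on the smaller side. She leaves open the complexity of the problem, and how the approach could yield an algorithm for round gauges such as the Euclidean one [24, Section 9.3 and Chapter 11].

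We ask **when a small side makes the problem tractable**, and answer this for the $l_p$ distances:

| Distance | Few attracting facilities | Few repulsive facilities | Few of both |
|---|---|---|---|
| Manhattan | polynomial | polynomial | polynomial |
| Euclidean | **polynomial** | NP-hard | polynomial |
| Tchebychev | NP-hard | polynomial | polynomial |
| any other rational $p>1$ | NP-hard | NP-hard | NP-hard |

Here "polynomial" holds for every fixed number of such facilities, and "NP-hard" for some fixed number. The bold entry is the main result. It rests on the fact that Euclidean repulsion becomes convex after one variable is added, and that adding this variable does not change the optimal value.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 collects some tools. Section 5 gives a dual problem for the Euclidean distance. In Section 6 we prove a discretization result, which leads to the algorithm of Section 7. Section 8 contains the hardness proofs, and Section 9 concludes.

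## 2 Earlier Work and Classification

In the scheme of Hamacher and Nickel (1998) [11], our problem is $1/\mathbb R^n/w_m<>0/l_p/\Sigma$.

With **positive weights**, the Euclidean problem is not solvable by radicals, see Bajaj (1988) [1]. It can be solved to accuracy $\varepsilon$ in polynomial time, see Chandrasekaran and Tamir (1990) [5]. We use this notion of solvability.

The Euclidean problem with **weights of both signs** is studied by Tellier and Polanski (1989) [22] and by Drezner and Wesolowsky (1991) [7]. The majority theorem, see Plastria (1991) [20], settles the case of one attracting facility. Global methods include the outer approximation of Chen, Hansen, Jaumard and Tuy (1992) [6] and the branch and bound method of Maranas and Floudas (1994) [15]. These are designed for the plane and come without polynomial time bounds.

For **polyhedral gauges**, Nickel and Dudenhöffer (1997) [18] give polynomial algorithms in the plane. Wagner (2019) [25] treats Manhattan distances. Löhne and Wagner (2017) [14] extend the duality approach to d.c. programs in which one of the two parts is polyhedral.

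Several of our **techniques** have precedents.

- Replacing $|x|^2$ by a variable $t\ge|x|^2$ is a standard relaxation. Relaxations of this kind are used in source localization, see Beck, Stoica and Li (2008) [4].
- Ghosh, Goldberg and Hollender (2025) [9] use piecewise Taylor approximation to compute electrostatic equilibria in fixed dimension. We use the same idea in our last step.
- Describing critical points by few multipliers underlies the algorithms of Barvinok (1993) [2] and of Grigoriev and Pasechnik (2005) [10] for a fixed number of quadratic functions.

In our setting, neither the dimension nor the number of quadratic functions $|x-a|^2$ is fixed.

## 3 Formulation of the Problem and of the Results

Let $\overline a^1,\dots,\overline a^{\overline M}\in\mathbb Q^n$ be attracting and $\underline a^1,\dots,\underline a^{\underline M}\in\mathbb Q^n$ repulsive facilities, where $\overline M,\underline M\ge1$. Their weights $\overline w_m,\underline w_m$ are positive rationals. We consider

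$$\alpha:=\inf_{x\in\mathbb R^n}f(x),\qquad f:=g-h,\tag{$P_p$}$$

$$g(x):=\sum_{m=1}^{\overline M}\overline w_m\|x-\overline a^m\|_p,\qquad h(x):=\sum_{m=1}^{\underline M}\underline w_m\|x-\underline a^m\|_p .$$

The exponent $p$ is fixed. The input consists of $n$, the facilities, the weights and a rational $\varepsilon\in(0,1)$, all in binary.

**Definition 3.1.** A class of instances is *polynomial* if a deterministic algorithm, in time polynomial in the input length, either reports correctly that $\alpha=-\infty$ or returns $x\in\mathbb Q^n$ with $f(x)\le\alpha+\varepsilon$. The class is *NP-hard* if such an algorithm would imply P = NP.

**Theorem 3.2. (Euclidean Distance)** For every fixed $k$, the instances of $(P_2)$ whose attracting facilities have an affine hull of dimension at most $k$ are polynomial. In particular, $(P_2)$ is polynomial for every fixed $\overline M$.

**Theorem 3.3. (Classification)** Let $p\ge1$ be rational or $p=\infty$, and assume P ≠ NP.

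1. $(P_p)$ is polynomial for every fixed $\overline M$ if and only if $p\in\{1,2\}$.
2. $(P_p)$ is polynomial for every fixed $\underline M$ if and only if $p\in\{1,\infty\}$.
3. $(P_p)$ is polynomial for every fixed $\overline M+\underline M$ if and only if $p\in\{1,2,\infty\}$.

## 4 Preliminaries

We write $|\cdot|$ for the Euclidean norm. We also list all facilities as $a^1,\dots,a^M$, with signed weights $w_m$, where $a^1$ is attracting. Let $\mathcal R$ be the set of repulsive indices, and put $w:=\sum_m w_m$ and $W:=\sum_m|w_m|$. The triangle inequality gives

$$\big|f(x)-w\|x\|_p\big|\le W\max_m\|a^m\|_p.\tag{4.1}$$

Hence $\alpha>-\infty$ if and only if $w\ge0$, as is well known [7, 24].

We use the following result of real algebraic geometry. Polynomials are encoded by listing all coefficients up to their degree.

**Theorem 4.1. (Sign Conditions)** [3, Chapter 13] Fix $q$. Given finitely many rational polynomials in $q$ variables, one can list in polynomial time all sign vectors that they attain on $\mathbb R^q$. For each sign vector one also obtains a real algebraic point attaining it. This point can be approximated to $N$ bits in time polynomial in $N$ and the input length.

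For fixed $q$ we can therefore minimize a polynomial over a subset of $[-4,4]^q$ defined by polynomial inequalities. Bisection on the objective value reaches accuracy $2^{-N}$ in time polynomial in $N$ and the input length.

**Lemma 4.2.** Let $\phi(s):=s^{-1/2}$ on the disc $\mathcal D:=\{s\in\mathbb C: |s-16|\le16-1/50\}$. A rational polynomial $\tilde\phi$ of degree $O(N)$ with $|\tilde\phi-\phi|\le2^{-N}$ on $\mathcal D$ can be computed in time polynomial in $N$.

*Proof.* Truncate $\frac14\sum_i\binom{-1/2}{i}\big(\frac{s-16}{16}\big)^i$. The binomial coefficients have modulus at most one, and $|s-16|/16\le1-1/800$. □

**Lemma 4.3.** It suffices to prove Theorem 3.2 for $w>0$.

*Proof.* Let $w=0$. Translate $a^1$ to the origin and choose a rational $\Delta\ge\max\{1,|a^1|,\dots,|a^M|\}$. For $|x|\ge2\Delta$ we have

$$0\le|x-a^m|-|x|+\langle a^m,x/|x|\rangle\le\Delta^2/|x|.$$

So $f(x)$ differs by at most $W\Delta^2/|x|$ from a function of $x/|x|$ alone. By radial projection, the ball of radius $R_0:=2\Delta+8W\Delta^2/\varepsilon$ contains a point with $f\le\alpha+\varepsilon/4$.

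Increase $w_1$ by $\varepsilon/(4R_0)$. The new objective is at least $f$, and its infimum is at most $\alpha+\varepsilon/2$. Solve the new instance with accuracy $\varepsilon/2$. □

## 5 Duality Assertions for the Euclidean Distance

In Sections 5–7 we have $p=2$. Define

$$\mathcal C:=\{(x,t):t\ge|x|^2\},\qquad \ell_a(x,t):=t-2\langle a,x\rangle+|a|^2,$$

$$\hat g:=\sum_m\overline w_m\sqrt{\ell_{\overline a^m}},\qquad \hat h:=\sum_m\underline w_m\sqrt{\ell_{\underline a^m}}.$$

For $t=|x|^2$ we have $\hat g-\hat h=f$. On the convex set $\mathcal C$ the two parts have exchanged roles: the repulsive term $-\hat h$ is convex, and the attracting term $\hat g$ is concave.

The next identity is known from conformally invariant integral equations, see Li (2004) [13]. We include its short proof.

**Lemma 5.1.** Let $\mathbb P$ be the probability measure on $\mathbb R^n$ with density proportional to $(1+|z|^2)^{-n-1/2}$. Then $\int|z-a|\,d\mathbb P(z)=\sqrt{1+|a|^2}$ for all $a\in\mathbb R^n$.

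*Proof.* The stereographic images of $z$ and $a$ on the unit sphere have distance

$$\frac{2|z-a|}{\sqrt{1+|z|^2}\sqrt{1+|a|^2}}.$$

Surface measure corresponds to a multiple of $(1+|z|^2)^{-n}dz$. The mean distance from a point of the sphere does not depend on that point. So the identity holds up to a constant factor. Dividing by $|a|$ and letting $|a|\to\infty$ shows that the factor is one. □

**Theorem 5.2. (Hidden Convexity and Duality)** We have $\alpha=\inf_{\mathcal C}(\hat g-\hat h)$, and

$$\alpha=\inf_{\lambda_1,\dots,\lambda_{\overline M}>0}\Big\{\sum_m\frac{\overline w_m^2}{4\lambda_m}+\inf_{\mathcal C}\Big(\sum_m\lambda_m\ell_{\overline a^m}-\hat h\Big)\Big\}.\tag{D}$$

The inner problem in (D) is convex.

*Proof.* Let $(x,t)\in\mathcal C$ and $s:=\sqrt{t-|x|^2}$. By Lemma 5.1,

$$\sqrt{\ell_a(x,t)}=\sqrt{|x-a|^2+s^2}=\int|x+sz-a|\,d\mathbb P(z).$$

Hence $(\hat g-\hat h)(x,t)=\int f(x+sz)\,d\mathbb P(z)\ge\alpha$. Taking $s=0$ gives the reverse inequality for the infimum. For (D), insert $\overline w\sqrt\ell=\inf_{\lambda>0}\{\lambda\ell+\overline w^2/(4\lambda)\}$ and exchange the infima. □

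Problem (D) is a dual of Toland–Singer type, with one scalar variable per attracting facility. It shows that all non-convexity can be charged to attraction.

This does not yet give a polynomial algorithm. For example, quadratic programming is NP-hard with a single concave direction, see Pardalos and Vavasis (1991) [19]. We need a further property: at an optimal point, the convex part is well conditioned apart from a bounded number of directions.

## 6 Geometrical Properties and a Discretization Result

### 6.1 Normalization

Let $w>0$ and $a^1=0$, and choose $\Delta$ as in Lemma 4.3. Put

$$R:=\frac{2W\Delta+1}{w},\qquad\delta:=\frac{\varepsilon}{2R^2},\qquad f_\delta(x):=f(x)-\frac\delta2|x-a^1|^2 .$$

Let $x^*$ minimize $f_\delta$ on the ball $|x|\le R$. By (4.1), $f(x)\ge f(0)+1$ for $|x|\ge R$. On the ball, $0\le f-f_\delta\le\varepsilon/4$. So $x^*$ is an interior point, and

$$f(x^*)\le\alpha+\varepsilon/4.\tag{6.1}$$

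If a facility lies within distance $\varepsilon/(2W)$ of $x^*$, its objective value is at most $\alpha+3\varepsilon/4$. For the rest of this section we assume that there is no such facility.

Let $a^{m_0}$ be a facility nearest to $x^*$. Let $\rho$ be the integer power of two with $\rho\le|x^*-a^{m_0}|<2\rho$, so that $\varepsilon/(4W)\le\rho\le R+\Delta$. Apply the change of coordinates $x\mapsto(x-a^{m_0})/\rho$ and divide the objective by $\rho$. This preserves the form of $f_\delta$, with $\delta\rho$ in place of $\delta$. We keep the notation $x^*,a^m,\delta$ for the new quantities.

Put $r_m:=|x^*-a^m|$, and let $d_m$ be the least power of two with $d_m\ge\max\{1,|a^m|\}$. Since $r_m\ge|x^*|\ge1$ and $|a^m|\le2r_m$, we have

$$1\le|x^*|<2,\qquad d_m/4\le r_m\le3d_m.\tag{6.2}$$

### 6.2 Optimality Conditions

**Proposition 6.1. (Trace Inequality)** The number $\mu:=\sum_mw_m/r_m-\delta$ satisfies $\delta/n\le\mu\le W$. Moreover, there is $j_0\in\mathcal R$ with the following property. Let $U$ be the linear span of the attracting facilities and $a^{j_0}$. Let $z^*$ and $b^j$ be the components of $x^*$ and $a^j$ orthogonal to $U$. Then

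$$\mu z^*+\sum_{j\in\mathcal R}\frac{|w_j|}{r_j}\,b^j=0,\qquad \frac{|w_j|}{r_j^3}\,|b^j|^2\le4n\mu\quad(j\in\mathcal R).\tag{6.3}$$

*Proof.* With the unit vectors $e^m:=(x^*-a^m)/r_m$, the first and second order conditions at $x^*$ read

$$\mu x^*-\sum_m\frac{w_m}{r_m}a^m+\delta a^1=0,\qquad H:=\mu I-\sum_m\frac{w_m}{r_m}e^m(e^m)^T\succeq0 .$$

For any choice of $j_0$, projecting the first condition onto $U^\perp$ gives the equation in (6.3). The second condition gives

$$0\le\operatorname{tr}H=n\mu-(\mu+\delta)=(n-1)\mu-\delta .$$

Thus $\mu\ge\delta/n$ and $\operatorname{tr}H\le n\mu$. Also $\mu\le W$, because all $r_m\ge1$.

Let $U_0$ be the linear span of the attracting facilities, and let $\Pi$ be the orthogonal projection onto $(U_0+\mathbb Rx^*)^\perp$. Then $\Pi e^m=0$ for attracting $m$, and $\Pi e^j=-\Pi a^j/r_j$ for $j\in\mathcal R$. With $\omega_j:=|w_j|/r_j^3$ we get

$$\sum_{j\in\mathcal R}\omega_j|\Pi a^j|^2\le\operatorname{tr}(\Pi H\Pi)\le\operatorname{tr}H\le n\mu .$$

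We may therefore write $\sqrt{\omega_j}\,a^j=u^j+\lambda_jx^*+p^j$, where $u^j\in U_0$ and $|p^j|\le\sqrt{n\mu}$.

Choose $j_0$ with $|\lambda_{j_0}|$ maximal. If $\lambda_{j_0}=0$, the inequality in (6.3) follows at once. Otherwise subtract $\lambda_j/\lambda_{j_0}$ times the representation for $j_0$ from that for $j$. This eliminates $x^*$ and yields $\sqrt{\omega_j}\,|b^j|\le|p^j|+|p^{j_0}|\le2\sqrt{n\mu}$. □

Let $\mu_0$ be the integer power of two with $\mu_0\le\mu<2\mu_0$. We call $(m_0,\rho,j_0,\mu_0)$ the *type* of $x^*$. By the bounds on $\rho$ and $\mu$, there are only polynomially many possible types.

### 6.3 A Reduced Equation

We have $\dim U\le k+2$. Choose a rational orthogonal basis of $U$ whose vectors have lengths in $[1/2,1]$, and put $q:=\dim U+2$. A parameter $\pi\in\mathbb R^q$ consists of the coordinates of a vector $y(\pi)\in U$ in this basis and two further numbers $t$ and $\nu$.

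Let $\pi^*$ be given by $y=x^*-z^*$, $t=|x^*|^2$ and $\nu=\mu/\mu_0$. Then $\pi^*\in[-4,4]^q$. For $j\in\mathcal R$ define

$$\beta^j:=\frac{2b^j}{d_j^2},\qquad c_j:=\frac{|w_j|d_j}{2\mu_0},\qquad\sigma_j(\pi):=\frac{\ell_{a^j}(y(\pi),t)}{d_j^2},\qquad s_j(\pi,z):=\sigma_j(\pi)-\langle\beta^j,z\rangle .$$

These data are rational and can be computed from the type. The affine function $\sigma_j$ is 3-Lipschitz, and $|\beta^j|\le2$. By (6.2) and (6.3),

$$s_j(\pi^*,z^*)=r_j^2/d_j^2\in[1/16,9],\qquad c_j|\beta^j|^2\le432\,n.\tag{6.4}$$

The vectors $c_j\beta^j$ may still be exponentially large when $\beta^j$ is small. We therefore separate their leading contribution. Let $\chi_j:=1$ if $|\beta^j|\le1/200$, and $\chi_j:=0$ otherwise. Put

$$v(\pi):=\sum_{j\in\mathcal R}\chi_jc_j\beta^j\phi(\sigma_j(\pi)),\qquad \Theta(\pi,z):=\nu z+\sum_{j\in\mathcal R}c_j\beta^j\big[\phi(s_j(\pi,z))-\chi_j\phi(\sigma_j(\pi))\big].$$

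Terms with a factor $\chi_j=0$ are omitted, and $z$ ranges over all of $\mathbb R^n$. The equation in (6.3) becomes

$$\Theta(\pi^*,z^*)+v(\pi^*)=0.\tag{6.5}$$

Let $\mathcal U_r$ be the set of complex $(\pi,z)$ with $|\pi-\pi^*|\le r$ and $|z-z^*|\le r$. Inner products are extended bilinearly.

**Lemma 6.2.** There is an integer $K=O(nM)$, with $K\ge1000$ and depending only on $n$ and $M$, such that the following hold.

1. On $\mathcal U_{1/200}$, all arguments of $\phi$ in $\Theta$ and $v$ lie in $\mathcal D$.
2. On $\mathcal U_{1/400}$, the map $\Theta$ and its first two derivatives have norm at most $K$. The same is true of every holomorphic map that differs from $\Theta$ by at most one on $\mathcal U_{1/200}$.
3. At real points of $\mathcal U_{1/200}$ with $\nu\ge1$, we have $\partial_z\Theta\succeq I$.

*Proof.* On $\mathcal U_{1/200}$ we have $|z|\le3$, and $s_j$ differs from $s_j(\pi^*,z^*)$ by at most $5/200$. If $\chi_j=1$, then $|\sigma_j-s_j|\le3|\beta^j|\le3/200$. Since $1/16-8/200>1/50$, the first claim follows from (6.4).

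The functions $\phi$ and $\phi'$ are bounded on the convex set $\mathcal D$. If $\chi_j=1$, the $j$-th summand of $\Theta$ is therefore $O(c_j|\beta^j|^2)$. If $\chi_j=0$, it is $O(c_j|\beta^j|)$, and $c_j|\beta^j|\le200c_j|\beta^j|^2$. So $|\Theta|=O(nM)$ on $\mathcal U_{1/200}$ by (6.4). Cauchy's estimates along complex lines give the second claim.

Finally, $\partial_z\Theta=\nu I+\frac12\sum_jc_js_j^{-3/2}\beta^j(\beta^j)^T$. □

### 6.4 The Discretization Result

For polyhedral gauges, some optimal solution is a grid point [24]. For the Euclidean distance, we replace grid points by pieces of low-dimensional surfaces.

**Definition 6.3.** A *patch* is a polynomial map $\xi:[-4,4]^q\to\mathbb R^n$ with rational coefficients, where $q\le k+4$.

**Theorem 6.4. (Discretization Result)** Fix $k$. Given a possible type and a rational $\eta\in(0,K^{-4}]$, one can compute a list of patches in polynomial time. If the type is that of $x^*$, then some listed patch satisfies $|\xi(\pi^*)-x^*|\le9\eta$.

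*Proof.* Put $\theta:=K^{-4}$. By Lemma 4.2, choose $\tilde\phi$ with

$$|\tilde\phi-\phi|\le\eta\Big/\Big(1+2\sum_jc_j|\beta^j|\Big)\quad\text{on }\mathcal D.$$

Let $\tilde v$ and $\tilde\Theta$ be the polynomial maps obtained by replacing $\phi$ with $\tilde\phi$. We analyze the construction for the correct type. Then $|\tilde\Theta-\Theta|\le\eta$ on $\mathcal U_{1/200}$, and $|\tilde v(\pi^*)-v(\pi^*)|\le\eta$. Any branch of the computation in which a step is undefined is discarded.

*Step 1: a coarse value of the parameters.* By (6.5), $|\tilde v(\pi^*)|\le K+1$. Let $\gamma:=\theta/(n+q)$. Apply Theorem 4.1 to all polynomials

$$\pi_i-l\gamma,\qquad\tilde v_i(\pi)-l\gamma\qquad(l\in\mathbb Z,\ |l\gamma|\le K+2).$$

There are polynomially many of them, and they have $q$ variables. Their sign vector at $\pi^*$ determines the result of rounding $(\pi^*,\tilde v(\pi^*))$ down to the lattice $\gamma\mathbb Z^{q+n}$. So we obtain a polynomial list of pairs $(\pi^0,v^0)$, one of which satisfies

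$$|\pi^0-\pi^*|\le\theta,\qquad|v^0-\tilde v(\pi^*)|\le\theta,\qquad\nu^0\in[1,2].\tag{6.6}$$

We perform the following steps for every listed pair with $\nu^0\in[1,2]$, and analyze them for the pair in (6.6).

*Step 2: a coarse value of $z^*$.* Let $\Gamma(z)$ be the expression $\Theta(\pi^0,z)+v^0$, with $\phi(s)$ replaced by $\phi(\max\{s,1/50\})$. This replacement is nonincreasing and Lipschitz on $\mathbb R$. Hence $\Gamma$ is the gradient of a 1-strongly convex function on $\mathbb R^n$. By (6.4), $\Gamma$ has Lipschitz constant $O(nM)$.

The replacement has no effect at $z^*$. So (6.5) and (6.6) give $|\Gamma(z^*)|\le(K+2)\theta$. By strong convexity, the zero of $\Gamma$ lies within $(K+2)\theta$ of $z^*$. Starting at the origin, $O(K\log K)$ gradient steps, performed with polynomially many bits, approximate this zero to within $\theta$. We obtain a rational $z^0$ with

$$|z^0-z^*|\le2K\theta.$$

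By (6.5) and Lemma 6.2, it follows that

$$|\tilde\Theta(\pi^0,z^0)+\tilde v(\pi^*)|\le K(\theta+2K\theta)+2\eta\le3K^2\theta.\tag{6.7}$$

*Step 3: a power series.* Let $J:=\partial_z\tilde\Theta(\pi^0,z^0)$. By Cauchy's estimate, $J$ differs from $\partial_z\Theta(\pi^0,z^0)\succeq I$ by at most $400\eta$. Thus $\|J^{-1}\|\le2$. Define

$$T_\pi(\tau,\zeta):=\zeta-J^{-1}\Big[\tilde\Theta\big(\pi^0+\tau(\pi-\pi^0),\,z^0+\zeta\big)-(1-\tau)\tilde\Theta(\pi^0,z^0)+\tau\tilde v(\pi)\Big].$$

This map is polynomial in $(\pi,\tau,\zeta)$. Each of its monomials contains $\tau$ or has degree at least two in $\zeta$. Hence the equation $\zeta=T_\pi(\tau,\zeta)$ has a unique formal solution $\sum_{i\ge1}\zeta_i(\pi)\tau^i$. Its coefficients are polynomial maps, and $N$ iterations starting from $\zeta=0$ determine it modulo $\tau^{N+1}$. With $N:=\lceil\log_2(1/\eta)\rceil$, we output the patch

$$\xi(\pi):=y(\pi)+z^0+\sum_{i=1}^N\zeta_i(\pi).$$

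*Step 4: accuracy.* Let $\pi=\pi^*$, and consider complex $\tau$ and $\zeta$ with $|\tau|\le2$ and $|\zeta|\le1/(8K)$. The arguments of $\tilde\Theta$ then lie in $\mathcal U_{1/400}$. Lemma 6.2 and (6.7) give

$$\|\partial_\zeta T_{\pi^*}\|\le2K\Big(2\theta+\frac1{8K}\Big)\le\frac12,\qquad |T_{\pi^*}(\tau,0)|\le2(2K\theta+6K^2\theta)\le\frac1{16K}.$$

So $T_{\pi^*}(\tau,\cdot)$ is a contraction of the ball $|\zeta|\le1/(8K)$ into itself. Its fixed point $\zeta(\tau)$ is holomorphic for $|\tau|<2$, being a uniform limit of the iterates. It vanishes at $\tau=0$, so its Taylor series is the formal solution. Cauchy's estimate gives $|\zeta_i(\pi^*)|\le2^{-i}$. The truncation error at $\tau=1$ is therefore at most $\eta$.

The point $z^*-z^0$ lies in the ball. By (6.5), the map $T_{\pi^*}(1,\cdot)$ moves it by at most $4\eta$. So it lies within $8\eta$ of $\zeta(1)$. Since $x^*=y(\pi^*)+z^*$, we conclude that $|\xi(\pi^*)-x^*|\le9\eta$.

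*Step 5: running time of Step 3.* We iterate modulo $\tau^{N+1}$ and never expand $T_\pi$ in the variables $\zeta$. One iteration substitutes affine forms into $\tilde\phi$ and takes linear combinations. It needs polynomially many operations on polynomials in the $q+1$ variables $(\pi,\tau)$. In every iterate, the coefficient of $\tau^i$ has degree at most $i\max\{1,\deg\tilde\phi\}$ in $\pi$.

It remains to bound the bit lengths. There is an integer $Q$ of polynomial bit length that is a common denominator of the coefficients of $T_\pi$ and exceeds the sum of their absolute values. Recall the form of the monomials from Step 3. It has two consequences.

- The substitution $\tau=Q^2\tau'$, $\zeta=Q\zeta'$ gives an iteration with integer coefficients. So in every iterate, the coefficients of $\tau^i$ have denominators dividing $Q^{2i}$.
- For complex $\|\pi\|_\infty\le1$ and $|\tau|\le Q^{-2}$, the map $T_\pi$ preserves the set $\|\zeta\|_\infty\le Q^{-1}$. By Cauchy's estimates, these coefficients have modulus at most $Q^{2i}$.

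All numbers therefore have polynomial bit length. □

## 7 An Algorithm for the Euclidean Problem

**Algorithm 7.1.**

*Input:* An instance of $(P_2)$ and $\varepsilon$.

*Output:* The statement $\alpha=-\infty$, or a point with $f\le\alpha+\varepsilon$.

1. If $w<0$, report $\alpha=-\infty$ and stop. If $w=0$, pass to the instance and accuracy of Lemma 4.3.
2. For each possible type, pass to the normalized coordinates. Compute the patches of Theorem 6.4 with
$$\eta:=\min\Big\{K^{-4},\ \frac{\varepsilon}{200\,\rho\sum_m|w_m|d_m}\Big\}.$$
3. For each patch $\xi$, put $S_m(\pi):=|\xi(\pi)-a^m|^2/d_m^2$. Using Theorem 4.1, solve
$$\min\Big\{\sum_mw_md_m\,S_m(\pi)\,\tilde\phi(S_m(\pi))\ :\ \pi\in[-4,4]^q,\ \tfrac1{32}\le S_m(\pi)\le10\ \text{ for all }m\Big\}$$
with accuracy $\varepsilon/(8\rho)$, if it is feasible. Round $\pi$ so that $f(\xi(\pi))$ changes by at most $\varepsilon/(8\rho)$. Store $\xi(\pi)$ in the original coordinates.
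4. Evaluate $f$ with accuracy $\varepsilon/8$ at all stored points and all facilities. Return a point with the least computed value.

*Proof of Theorem 3.2.* There are polynomially many types and patches. The polynomials in step 3 have at most $k+4$ variables, polynomial degree and polynomial bit length. The Lipschitz constant of $f\circ\xi$ on the cube also has polynomial bit length, so the rounding needs only polynomially many bits. Hence the algorithm runs in polynomial time.

For correctness, it suffices that one of the points compared in step 4 has value at most $\alpha+3\varepsilon/4$. If $x^*$ is within $\varepsilon/(2W)$ of a facility, this was noted in Section 6.1.

Otherwise consider the correct type and the patch given by Theorem 6.4. By (6.2), the parameter $\pi^*$ is feasible in step 3. On the feasible set, the polynomial objective differs from $f\circ\xi$ by at most $10\eta\sum_m|w_m|d_m$. In normalized units, the value at the stored point therefore exceeds $f(x^*)$ by at most

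$$9\eta W+20\eta\sum_m|w_m|d_m+\frac{\varepsilon}{4\rho}\le\frac\varepsilon{2\rho}.$$

Multiply by $\rho$ and use (6.1). □

## 8 Hardness Results

We reduce from Clique, Partition and Max-Cut, which are NP-hard [8]. All constructed instances have $w>0$, so their optimal values are finite and attained.

### 8.1 The Euclidean Distance with One Repulsive Facility

The reduction uses a cubic form due to Nesterov (2003) [17].

**Proposition 8.1.** $(P_2)$ is NP-hard for $\underline M=1$.

*Proof.* Take a graph with $N$ vertices, edge set $E\ne\emptyset$ and clique number $\omega$. Use one coordinate for each vertex and each edge, so that $n=N+|E|$. Put

$$C(x):=\sum_{e=ij\in E}x_ix_jx_e .$$

The theorem of Motzkin and Straus [16] states that the maximum of $\sum_{ij\in E}y_iy_j$ on the standard simplex is $(1-1/\omega)/2$. Apply the Cauchy–Schwarz inequality in the edge variables, and use $\max_{0\le s\le1}s(1-s^2)=2/\sqrt{27}$. This gives

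$$c^*:=\max_{|x|=1}C(x)=\sqrt{\tfrac2{27}(1-1/\omega)}.$$

For each edge $e=ij$, place four attracting facilities of weight one on the unit sphere. Their coordinates at $i,j,e$ are $(\epsilon_1,2\epsilon_2,2\epsilon_3)/3$, where the signs satisfy $\epsilon_1\epsilon_2\epsilon_3=1$. Their other coordinates are zero. These points $u$ have mean zero. Their second moment matrix $\sum_uuu^T$ is diagonal with entries below $2|E|$, and $\sum_u\langle u,x\rangle^3=\frac{32}9C(x)$.

Add equally weighted pairs of opposite unit coordinate vectors to raise every diagonal entry to $2|E|$. Then divide all weights by $2|E|(n-1)$. The total weight is now $W_0=n/(n-1)\le2$.

For $r:=|x|\le1/4$ and $s:=\langle u,x\rangle$ we have

$$|x-u|=1-s+\tfrac12(r^2-s^2)(1+s)+O(r^4).$$

Summing gives

$$g(x)=W_0+\tfrac12r^2-\lambda C(x)+O(r^4),\qquad\lambda:=\frac8{9|E|(n-1)},$$

where $\lambda c^*\le1$ and all implied constants are absolute.

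Place the repulsive facility at the origin, with a weight $\delta$ below a small absolute constant. For $r=4\delta$ we have $g(x)-W_0\ge r^2/4=\delta r$. By convexity of $g$, it follows that $f(x)\ge f(0)$ for all $r\ge4\delta$. For $r\le4\delta$,

$$f(x)=W_0-\tfrac12\delta^2+\tfrac12(r-\delta)^2-\lambda C(x)+O(\delta^4).$$

In this range $|r^3-\delta^3|\le21\delta^2|r-\delta|\le\frac12(r-\delta)^2+O(\delta^4)$. Hence

$$\alpha=W_0-\tfrac12\delta^2-\lambda c^*\delta^3+O(\delta^4).$$

The values of $c^*$ for different $\omega$ differ by $\Omega(N^{-2})$. Take $\delta$ to be a small constant multiple of $\lambda/N^2$. Then a solution with accuracy $\delta^4$ determines $\omega$. □

### 8.2 The Other Round $l_p$ Distances

Fix a rational $p\in(1,\infty)$ with $p\ne2$, and write $\|\cdot\|$ for $\|\cdot\|_p$. The letters $c,C$ denote positive constants depending only on $p$, which may change from line to line. For $a,z\in\mathbb R^2$ and $u\ge0$ put

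$$r_a(z,u):=(\|z-a\|^p+u)^{1/p}.$$

We first show that the analogue of Theorem 5.2 fails.

**Lemma 8.2.** There is a finite sum $G=\sum_aw_ar_a$, with rational data and $\sum_aw_a>0$, such that $\min_{z,\,u\ge0}G(z,u)<\min_zG(z,0)$.

*Proof.* Let $p':=\min\{p,2\}$ and $D_a(z):=\|z-a\|+\|z+a\|-2\|a\|$. Each $D_a$ is convex and nonnegative.

At $a=(1,\pm1)$ the norm is smooth, and its Hessian has kernel $\mathbb Ra$. So $D_{(1,1)}+D_{(1,-1)}\ge c|z|^2$ near the origin. Direct expansion gives $D_{(1,0)}+D_{(0,1)}\ge c|z|^p$ near the origin. By convexity, the sum of these four functions is at least $c\min\{|z|^{p'},|z|\}$ everywhere.

Let $e:=(1,1)$ and $\delta_l:=2^{-dl}$, where $d$ is the denominator of $p$. Smoothness at $e$ and homogeneity give $D_{\delta_le}(z)\le C\min\{|z|^2/\delta_l,|z|\}$. Consequently

$$\sum_{l\ge1}\delta_l^{p-1}D_{\delta_le}(z)\le C\min\{|z|^{p'},|z|\}.$$

Indeed, the bound $C|z|$ holds because $\sum_l\delta_l^{p-1}$ converges. For $p>2$, the bound $C|z|^2$ holds because $\sum_l\delta_l^{p-2}$ converges. For $p<2$, split the sum at $\delta_l=|z|$; both parts are geometric sums of size $O(|z|^p)$.

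Now let

$$G:=\sum_{a\in\{-1,0,1\}^2\setminus\{0\}}r_a-\kappa\sum_{l=1}^L\delta_l^{p-1}(r_{\delta_le}+r_{-\delta_le}).$$

For a small rational $\kappa>0$, independent of $L$, the total weight is positive and $G(\cdot,0)$ is minimal at the origin. On the other hand,

$$p\,\partial_uG(0,0)\le8-2\kappa L\|e\|^{1-p},$$

which is negative for large $L$. □

**Proposition 8.3.** $(P_p)$ is NP-hard for a fixed total number of facilities, which depends only on $p$.

*Proof.* *Fixed data.* Let $\alpha_0:=\min G$. Since $G\ge c\,r_0-C$, there is $\gamma>0$ such that $Z:=\{G\le\alpha_0+\gamma\}$ is compact and contained in a set

$$\{\|z\|\le B,\ u_0\le u\le u_1\}\qquad\text{with }u_0>0.$$

Outside $Z$ we have $G-\alpha_0\ge c(1+r_0)$.

Let $\sigma:=\operatorname{sign}(2-p)$ and $m_1:=(u_1^{1/p}+1)^p$. Fix a rational $a'$ with $\|a'\|>B$, and put

$$\psi(z,m):=\sigma\Lambda T^{p-1}\,r_{(T,0)}(z,m)-r_{a'}(z,m).$$

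On the set $\{\|z\|\le B,\ 0\le m\le m_1\}$, the second term has a bounded first and a uniformly positive second derivative in $m$. As $T\to\infty$, the corresponding derivatives of the first term tend uniformly to $\sigma\Lambda/p$ and $0$. We can therefore fix $\Lambda$ and then $T$, with rational data, so that on this set

$$\sigma\,\partial_m\psi\ge c,\qquad\partial_m^2\psi\ge c.\tag{8.1}$$

*The instance.* Take an instance of Partition with $N$ positive integers of sum $S$. Divide them by $S$ to obtain $\mu_1,\dots,\mu_N$, and put $b:=(\mu_i^{1/p})_i$, so that $\|b\|=1$. For $x=(z,y)\in\mathbb R^2\times\mathbb R^N$, let $u:=\|y\|^p$ and $m_\pm:=\|y\pm b\|^p$. Define

$$f(x):=G(z,u)+\kappa'\big[\psi(z,m_+)+\psi(z,m_-)\big].$$

Since $r_a(z,u)=\|x-(a,0)\|$ and $r_a(z,m_\pm)=\|x-(a,\mp b)\|$, this is an objective of type $(P_p)$ with a fixed number of facilities.

The bracket has modulus at most $C(1+\|x\|)$. So we can fix a small rational $\kappa'>0$, independent of the Partition instance, such that the total weight is positive and all minimizers of $f$ have $(z,u)\in Z$. At such points $m_\pm\le m_1$.

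*The estimate.* As in Hanner's inequality [12], consider

$$H_\pm(s):=(s^{1/p}+1)^p\pm|s^{1/p}-1|^p .$$

Put $s_i:=|y_i/b_i|^p$, and let $\epsilon_i\in\{\pm1\}$ be the sign of $y_i$, chosen arbitrarily if $y_i=0$. Then

$$u=\sum_i\mu_is_i,\qquad m_++m_-=\sum_i\mu_iH_+(s_i),\qquad m_+-m_-=\sum_i\mu_i\epsilon_iH_-(s_i).$$

The functions $H_\pm$ are continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. For $r=s^{1/p}\ne1$,

$$\frac{d}{dr}H_+'(r^p)=\frac{p-1}{r^2}\Big(|1-1/r|^{p-2}-(1+1/r)^{p-2}\Big).$$

Thus $\sigma H_+$ is convex, and it is strongly convex on compact subsets of $(0,\infty)$. For $u\in[u_0,u_1]$ and all $s\ge0$, it follows that

$$\sigma\big[H_+(s)-H_+(u)-H_+'(u)(s-u)\big]\ge c\,\frac{(s-u)^2}{1+|s-u|}.$$

Put $V:=\sum_i\mu_i|s_i-u|\le2u_1$. Average the last inequality and apply Jensen's inequality to $t\mapsto t^2/(1+t)$. This gives

$$\sigma\big(m_++m_--H_+(u)\big)\ge cV^2.\tag{8.2}$$

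For the same $u$ and $s$ we have $H_-(u)\ge c$. Since $H_-$ grows at most linearly, we also have $|H_-(s)-H_-(u)|\le C|s-u|$. Hence

$$\Big|\sum_i\mu_i\epsilon_i\Big|\le C\big(|m_+-m_-|+V\big).\tag{8.3}$$

For $(z,u)\in Z$, the inequalities (8.1)–(8.3) yield

$$\begin{aligned}\psi(z,m_+)+\psi(z,m_-)&\ge2\psi\big(z,\tfrac12(m_++m_-)\big)+c(m_+-m_-)^2\\&\ge2\psi\big(z,\tfrac12H_+(u)\big)+c\Big(\sum_i\mu_i\epsilon_i\Big)^2 .\end{aligned}$$

*The gap.* Let $\alpha_1$ be the minimum of $G(z,u)+2\kappa'\psi(z,H_+(u)/2)$ on $Z$. It depends only on $p$. If a partition exists, the choice $y_i=\epsilon_iu^{1/p}b_i$ with its signs shows that $\alpha=\alpha_1$. Otherwise $|\sum_i\mu_i\epsilon_i|\ge1/S$ for all signs, and $\alpha\ge\alpha_1+c/S^2$.

Rounding $b$ to $O(\log(NS))$ bits preserves a gap of this order. The number $\alpha_1$ can be approximated by solving the instance belonging to the integers $(1,1)$. So a polynomial algorithm would decide Partition. □

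### 8.3 Polyhedral Distances and the Classification

**Proposition 8.4.** $(P_\infty)$ is NP-hard for $\overline M=2$.

*Proof.* Take a graph on $\{1,\dots,N\}$ with edge set $E\neq\emptyset$ and maximum cut size $\kappa$. Let $e_0,\dots,e_N$ be the unit coordinate vectors. Place attracting facilities of weight $|E|+1$ at $\pm e_0$. For each edge $ij$, place repulsive facilities of weight one at $\pm2(e_i+e_j)$.

On the cube $\|x\|_\infty\le1$ we have

$$h(x)=4|E|+\sum_{ij\in E}|x_i-x_j|\le4|E|+2\kappa.$$

The function $h$ is $2|E|$-Lipschitz, while $g(x)\ge2(|E|+1)\max\{1,\|x\|_\infty\}$. Hence $f\ge2-2|E|-2\kappa$ everywhere. Equality holds at the $\pm1$ vector of a maximum cut, with $x_0=0$. □

*Proof of Theorem 3.3.* By (4.1) we may assume $w\ge0$.

For $p=1$, the objective is a sum of univariate piecewise linear functions. Each of them is minimal at a breakpoint, compare [25].

For $p=\infty$, the function $h$ is a maximum of $(2n)^{\underline M}$ affine functions. For fixed $\underline M$, the problem therefore splits into polynomially many linear programs. This is the principle of the dual algorithm in [24].

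For $p=2$ and fixed $\overline M$, apply Theorem 3.2.

All remaining cases are NP-hard by Propositions 8.1, 8.3 and 8.4. □

## 9 Conclusion

Among the round $l_p$ distances with rational $p$, only the Euclidean distance allows a small side to be exploited in polynomial time, unless P = NP. The side that helps is the opposite one to that for the Tchebychev distance. Euclidean repulsion becomes convex in a lifted problem with the same optimal value, and a trace inequality makes this convexity usable at high accuracy.

Algorithm 7.1 establishes a complexity bound. We have not tried to make it practical, and its exponent grows with $k$. Future research may examine whether this growth is necessary, how the dual problem (D) performs in a branch and bound method, and which constraints or mixed gauges preserve tractability.
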